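\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Efin}{\mathcal{E}_{\rm fin}}
\renewcommand{\d}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Resolution Limit for Kac Flows in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kac flows replace the Brownian noise of diffusion models by a process with finite speed $c$ and damping $a$. We show that they have a resolution limit, set by the mean free path $c/a$. Consider the mean-reverting model with its two standard schedules and targets in $[-R,R]^d$, where $a$ and $Ra/c$ grow faster than $\log d$ and slower than any power of $d$. Let the relative $L_2$ error $\eps$ of the learned velocity field satisfy $\exp(-d^{o(1)})\le\eps\le d^{-C}$. Then the best Wasserstein-2 error that a sampler can guarantee for all finitely supported targets is
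\[
(1+o(1))\,\frac ca\,\sqrt{d\log d}.
\]
For arbitrary targets the same holds up to a constant factor. The lower bound allows unlimited computation, while the upper bound is attained by a randomized Euler scheme with polynomially many steps. The lower bound persists for smooth targets and uniformly accurate fields if the sampler makes at most $1/\eps$ evaluations. Diffusion models have no such limit. It is caused by the wave fronts of the telegrapher's equation, which can carry the fine structure of the data on sets that a sampler does not find.
\end{abstract}

\section{Introduction}
A flow-based generative model is trained by regression. One fits a velocity field or a score along a prescribed noising process and then uses the fitted field to produce samples \cite{Lipman,Liu}. This is justified if a small regression error permits a small sampling error. For Gaussian noise it does, for every target with bounded second moment and at polynomial cost \cite{CCL,BBDD,Settling}.

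Duong, Chemseddine, Friz and Steidl \cite{DCFS} proposed to use the Kac process \cite{Kac} as noise, independently in each coordinate. They computed its conditional velocity, proved that the probability flow is Lipschitz in the Wasserstein distance, and observed in two dimensions that narrow modes are recovered more sharply than by diffusion. Distilled Kac models \cite{Distill} and an Ornstein--Uhlenbeck variant \cite{OUK} have followed. The stability theorem in \cite{Distill} assumes spatially Lipschitz fields and depends exponentially on their Lipschitz constant. To our knowledge, it has remained open whether an accurate Kac velocity suffices for accurate sampling.

We show that in high dimensions it does not, and we determine the error that remains. The relevant length is the mean free path
\[
\ell:=c/a .
\]
The known negative results for Gaussian noise are of a different kind. Small field errors can defeat particular solvers \cite{Zhou}, and any sampler needs about $\sqrt d$ score evaluations \cite{XP,Settling}, but a suitable polynomial-time sampler succeeds. For Kac flows the obstruction concerns all samplers and survives superpolynomially small errors.

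Our hard targets are random codebooks, as in the work of Xun and Price \cite{XP}, from which we also take the comparison of a sampler with its run on a reference field. The averaging step is the soft covering principle of information theory \cite{Wyner,HV,Hayashi}. The new point is that the wave fronts can remove the whole range of noise levels at which a codebook would become visible.

\paragraph{Contributions.}
Targets are supported in $[-R,R]^d$, and $\eps$ is the error of the learned field relative to the a priori bound on the velocity. The first three results hold for all admissible time schedules.
\begin{enumerate}
\item We construct one field that is $\eps$-accurate in $L_2$ for many distant, finitely supported targets. This gives an explicit lower bound on the error of every sampler, for all $d,a,c,R,\eps$ (Theorem \ref{thm:L2}).
\item If $\eps\to0$, $\log(1/\eps)=o(d)$ and $R/(\ell\log d)\to\infty$, we obtain the same asymptotic bound for smooth targets and fields that are $\eps$-accurate at \emph{every} point, against samplers with at most $1/\eps$ evaluations (Theorem \ref{thm:sup}).
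\item If the total damping is at most $\log d-\log\log(16/\eps^2)$, an $L_2$-accurate field gives no worst-case advantage over always returning the origin (Proposition \ref{prop:weak}).
\item For the two mean-reverting schedules of \cite{DCFS}, we prove a sampling guarantee without regularity assumptions on the target or the field (Proposition \ref{prop:upper}). In the regime stated in the abstract it matches the lower bound, including the constant for finitely supported targets (Theorem \ref{thm:main}).
\end{enumerate}

\paragraph{Outline of the paper.}
Section \ref{sec:prelim} fixes the model and the minimax problem. Section \ref{sec:motivation} explains the effect of the wave fronts. Section \ref{sec:1d} collects estimates for the one-dimensional kernel. The lower bounds are proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}.

\section{Preliminaries: Kac Flows and Their Samplers}\label{sec:prelim}
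Let $\mathbf K(t)$ be the Kac process in $\R^d$. Its coordinates are independent, start at $0$ in a uniformly random direction, move with speed $c$ and reverse at rate $a$. For an independent $\mathbf X_0\sim P$, supported in $[-R,R]^d$, let $\mu_t^P$ be the law of
\[
\mathbf M_t=f(t)\mathbf X_0+\mathbf K(g(t)),\qquad t\in[0,1].
\]
The schedules $f,g\in C^1([0,1])$ are always \emph{admissible}: $f(0)=1$, $0<f\le1$ on $[0,1)$, $g(0)=0$, and $g$ is strictly increasing. This includes the variance-exploding process $f\equiv1$, $g(t)=Tt$, and the mean-reverting processes
\begin{equation}\label{eq:schedules}
f(t)=1-t,\qquad g(t)=t\quad\text{or}\quad g(t)=t^2 .
\end{equation}

We rescale space so that $\ell=1$, and restore $\ell$ only in the theorems and in their discussion. Put $\tau=\tau(t):=ag(t)$. By \cite[Section 4]{DCFS}, each coordinate of $\mathbf K(g(t))$ is distributed as
\begin{equation}\label{eq:law}
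K_\tau\sim\tfrac12e^{-\tau}(\delta_{-\tau}+\delta_\tau)+\tilde u_\tau(\xi)\d\xi .
\end{equation}
For $|\xi|<\tau$, the density $\tilde u_\tau$ and the normalized velocity $\beta_\tau$ are
\begin{equation}\label{eq:kernel}
\tilde u_\tau(\xi)=\frac{e^{-\tau}}4\big(2\Phi_0(z)+\tau\Phi_1(z)\big),\qquad
\beta_\tau(\xi)=\frac{\xi\,\Phi_1(z)}{2\Phi_0(z)+\tau\Phi_1(z)},\qquad z=\frac{\tau^2-\xi^2}4 .
\end{equation}
Here $\Phi_m(z)=\sum_{k\ge0}z^k/(k!(k+m)!)=z^{-m/2}I_m(2\sqrt z)$, with the modified Bessel functions $I_m$. Further, $\tilde u_\tau=0$ outside $(-\tau,\tau)$ and $\beta_\tau(\pm\tau)=\pm1$. The conditional and the marginal velocity are
\[
b_t(x|y)=\Big(f'(t)y^i+\tau'(t)\,\beta_\tau\big(x^i-f(t)y^i\big)\Big)_{i=1}^d,\qquad
v_t^P(x)=\E\big[b_t(x|\mathbf X_0)\,\big|\,\mathbf M_t=x\big],
\]
see \cite[Sections 6 and 7.2]{DCFS}. We put $b_t(x|y)=0$ if $\|x-f(t)y\|_\infty>\tau$. Both fields are bounded in norm by
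\[
V:=\sqrt d\,\big(R\|f'\|_\infty+c\|g'\|_\infty\big).
\]

For $\eps\in(0,1)$, we call a Borel field $\hat v$ \emph{$\eps$-accurate for $P$} if
\begin{equation}\label{eq:accurate}
\int_0^1\|\hat v_t-v_t^P\|^2_{L_2(\mu_t^P)}\d t\le\eps^2V^2 .
\end{equation}
The left side is the excess of the conditional flow matching loss over its minimum. A \emph{sampler} is any map $\mathcal S$ from fields to probability measures on $\R^d$. It may depend on all parameters except $P$. With the Wasserstein distance $W_2$, the minimax error is
\[
\Err(\eps):=\inf_{\mathcal S}\ \sup\big\{W_2(\mathcal S(\hat v),P):\ \operatorname{supp}P\subset[-R,R]^d,\ \hat v\text{ is $\eps$-accurate for }P\big\}.
\]
We write $\Efin(\eps)$ when $P$ is restricted to finitely supported measures, with no bound on the number of atoms. Returning the origin shows that $\Efin(\eps)\le\Err(\eps)\le R\sqrt d$.

The part of the flow in which every coordinate has reversed at least once is called the \emph{interior}. Its kernel, density and flux are
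\[
p_t(x|y)=\prod_{i=1}^d\tilde u_\tau(x^i-f(t)y^i),\quad
\lambda_t^P=\int p_t(\cdot|y)\d P(y),\quad
j_t^P=\int b_t(\cdot|y)\,p_t(\cdot|y)\d P(y).
\]
For finitely supported $P$, the rest of $\mu_t^P$ lives on the \emph{wave fronts}
\[
\Sigma_t(P):=\big\{x:\ |x^i-f(t)y^i|=\tau\text{ for some }i\text{ and some }y\in\operatorname{supp}P\big\},
\]
a finite union of hyperplanes. Off this set, $v_t^P=j_t^P/\lambda_t^P$.

\emph{Notational conventions.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for both the $L_1$ norm and the total variation norm. The letter $C$ denotes absolute constants that may change from line to line. We often omit the argument $t$ of $f$ and $\tau$. In asymptotic statements $d\to\infty$, and all parameters may depend on $d$.

\section{Motivation}\label{sec:motivation}

\paragraph{1. Gaussian noise.}
By \cite[Theorem 1.1]{Settling}, if $P$ has second moment at most $d$, one can sample $P*\mathcal N(0,\delta I_d)$ with a total variation error that exceeds the normalized $L_2$ score error only by logarithmic factors. The number of evaluations is $d$ times logarithmic factors, and $\delta$ enters only through these logarithms. Thus, for targets in a cube, polynomially accurate scores give a polynomially small Wasserstein error.

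\paragraph{2. Kac noise with weak damping.}
The interior has mass $(1-e^{-\tau})^d$, which is tiny until $\tau$ is about $\log d$. More precisely, let
\begin{equation}\label{eq:taueps}
\tau_\eps:=\max\Big\{0,\ \log\frac d{\log(16/\eps^2)}\Big\}.
\qquad\text{Then}\quad(1-e^{-\tau})^d\le\frac{\eps^2}{16}\quad\text{for }0\le\tau\le\tau_\eps .
\end{equation}
Up to this time the loss essentially sees only the wave fronts. Since different targets have different fronts, one field can fit several targets at once.

\begin{proposition}\label{prop:weak}
If $ag(1)\le\tau_\eps$, then $\Efin(\eps)=\Err(\eps)=R\sqrt d$.
\end{proposition}

\begin{proof}
For all but countably many $r\in(0,R)$, the set $\{t\in(0,1):f(t)r=\tau(t)\}$ is null. Fix such an $r$ and let $y=(r,\dots,r)$. By \eqref{eq:law}, $\mu_t^{\delta_{\pm y}}(\Sigma_t(\delta_{\mp y}))=0$ for a.e.\ $t$. Let $\hat v_t$ be $v_t^{\delta_y}$ on $\Sigma_t(\delta_y)$, $v_t^{\delta_{-y}}$ on the rest of $\Sigma_t(\delta_{-y})$, and zero elsewhere. For either target, this field is wrong only in the interior, so it is $\eps$-accurate for both by \eqref{eq:taueps}. Every probability measure $Q$ satisfies $W_2^2(Q,\delta_y)+W_2^2(Q,\delta_{-y})\ge2r^2d$. Now let $r\uparrow R$.
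\end{proof}

This supports the heuristic in \cite[Section 7.2]{DCFS} that the damping must not be small, and shows that it has to grow with the dimension.

\paragraph{3. Kac noise with strong damping.}
Strong damping shortens the initial phase, but does not remove it. The following heuristic guides the proofs. When $\tau=\tau_\eps$, the noise has standard deviation about $\sqrt{\tau_\eps}$ in each coordinate. Take a random point cloud that is just dense enough to look uniform at this noise level. For $\tau>\tau_\eps$, its interior velocity is nearly that of the uniform distribution. For $\tau\le\tau_\eps$, the interior has nearly no mass. So the positions of the points are recorded only on the fronts, and a sampler should miss them by about $\sqrt{d\tau_\eps}$.

\section{The Kac Kernel in 1D}\label{sec:1d}
For $q\in(1,2]$, let $q'=q/(q-1)$. We measure the width of the kernel by $\omega_q(\tau):=\|\tilde u_\tau\|_{L_q}^{-q'}$.

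\begin{lemma}\label{lem:kernel}
The following holds for $\tau>0$.
\begin{itemize}
\item[i)] $\tilde u_\tau$ is even and nonincreasing in $|\xi|$, $\tilde u_\tau(0)\le(2\pi(\tau+\frac14))^{-1/2}\le1$, and $\E K_\tau^2\le\tau$.
\item[ii)] For $|\xi|<\tau$, we have $\partial_\tau\tilde u+\partial_\xi(\tilde u\beta)=0$ and $|\partial_\xi\log\tilde u|\le\tau/2$. All derivatives of $\tilde u$ in $(\tau,\xi)$ of order at most two are bounded by $C(1+\tau)^2\tilde u$. As $|\xi|\uparrow\tau$, $\tilde u_\tau(\xi)$ tends to $e^{-\tau}(2+\tau)/4$.
\item[iii)] For fixed $q$, $\omega_q(\tau)/\sqrt{2\pi\tau}\to q^{1/(2q-2)}$ as $\tau\to\infty$. This limit tends to $\sqrt e$ as $q\downarrow1$.
\item[iv)] For $0<r<2\tau$ and $\xi\in\R$, we have $\tilde u_\tau(\xi)\le C(r^{-1}+\tau^{-1/2})\,\PP(|K_\tau-\xi|\le r)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) The functions $\Phi_m$ increase on $[0,\infty)$, which gives the monotonicity. Using $I_m(\tau)=\frac1\pi\int_0^\pi e^{\tau\cos\theta}\cos(m\theta)\d\theta$ and $s=\sin(\theta/2)$, we get
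\[
\tilde u_\tau(0)=\frac{I_0(\tau)+I_1(\tau)}{2e^\tau}=\frac2\pi\int_0^1e^{-2\tau s^2}\sqrt{1-s^2}\d s\le\frac2\pi\int_0^\infty e^{-(2\tau+\frac12)s^2}\d s=\frac1{\sqrt{2\pi(\tau+\frac14)}} .
\]
The directions of the unit-rate process at times $s,s'$ have correlation $e^{-2|s-s'|}$. Integration over $[0,\tau]^2$ yields $\E K_\tau^2\le\tau$.

ii) All claims follow from \eqref{eq:kernel}, since $\Phi_m'=\Phi_{m+1}\le\Phi_m$ on $[0,\infty)$ and $z\Phi_2+\Phi_1=\Phi_0$.

iii) Since $I_m(r)\sim e^r/\sqrt{2\pi r}$, the functions $\sqrt\tau\,\tilde u_\tau(\sqrt\tau\,\cdot)$ converge pointwise to the standard normal density. By Scheff\'e's lemma they converge in $L_1$, and by the uniform bound in i) also in $L_q$. The $q$-th power of the normal density has integral $(2\pi)^{-(q-1)/2}q^{-1/2}$.

iv) If $|\xi|\ge r/2$, monotonicity gives $\PP(|K_\tau-\xi|\le r)\ge r\tilde u_\tau(\xi)$. Otherwise this probability is at least $m:=\int_{-r/2}^{r/2}\tilde u_\tau$. For $\tau<1$ we have $m\ge r/(2e)$ and $\tilde u_\tau\le1$. For $\tau\ge1$, Chebyshev's inequality shows that $\tilde u_\tau$ has mass at least $\frac34-e^{-1}>\frac13$ on $[-2\sqrt\tau,2\sqrt\tau]$. By monotonicity $m\ge\frac13\min\{1,r/(4\sqrt\tau)\}$, while $\tilde u_\tau\le\tau^{-1/2}$. The claim follows in each case.
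\end{proof}

\section{Lower Bounds for the Multi-Dimensional Kac Flow}\label{sec:lower}
Let $\nu$ be the uniform distribution on $[-R,R]^d$, and let $\nu_n$ be the empirical measure of independent points $Y_1,\dots,Y_n\sim\nu$. By Stirling's formula for the volume of a ball,
\begin{equation}\label{eq:ball}
\PP\big(\operatorname{dist}(x,\operatorname{supp}\nu_n)<r\big)\le\frac n{\sqrt{\pi d}}\Big(\frac r{2R}\sqrt{\frac{2\pi e}d}\Big)^d\qquad\text{for all }x\in\R^d,\ r>0 .
\end{equation}
The next lemma is a soft covering estimate for the interior. At a time with $f,\tau>0$, put
\[
G_q(\xi):=\big(\E\,\tilde u_\tau(\xi-fY_1^1)^q\big)^{1/q}.
\]

\begin{lemma}\label{lem:cover}
For every $x\in\R^d$ and every measurable scalar or vector function $\psi$ with $|\psi|\le1$,
\begin{equation}\label{eq:cover}
\E\Big|\int\psi(y)\,p_t(x|y)\d(\nu_n-\nu)(y)\Big|\le2\min\Big\{\lambda_t^\nu(x),\ n^{-1/q'}\prod_{i=1}^dG_q(x^i)\Big\}.
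\end{equation}
Moreover,
\begin{equation}\label{eq:G}
G_q\le(2fR)^{-1/q}\omega_q(\tau)^{-1/q'},\quad
\int G_q\le1+\Big(\frac{2R}{\omega_q(\tau)}\Big)^{1/q'},\quad
\int G_2\le\sqrt{1+2R\tilde u_\tau(0)} .
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:cover} is the triangle inequality. For the second, let $\zeta_k=\psi(Y_k)p_t(x|Y_k)$. Symmetrization with random signs, $q\le2$ and Jensen's inequality give
\[
\E\Big|\sum_k(\zeta_k-\E\zeta_k)\Big|\le2\,\E\Big(\sum_k|\zeta_k|^2\Big)^{1/2}\le2\big(n\E|\zeta_1|^q\big)^{1/q}\le2n^{1/q}\prod_iG_q(x^i).
\]
The first bound in \eqref{eq:G} holds because the density of $fY_1^1$ is at most $1/(2fR)$. Let $H(\xi):=\tilde u_\tau((|\xi|-fR)_+)$, so that $\tilde u_\tau(\xi-fY_1^1)\le H(\xi)$. For the second bound, use the first one on $[-fR,fR]$ and $G_q\le H$ outside. The third follows from $G_2(\xi)^2\le H(\xi)\,\E\tilde u_\tau(\xi-fY_1^1)$ and the Cauchy--Schwarz inequality.
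\end{proof}

\subsection{One Field for Many Targets}

\begin{theorem}\label{thm:L2}
For all admissible schedules the following holds.
\begin{itemize}
\item[i)] For all $d\ge1$, $a,c,R>0$ and $\eps\in(0,1)$,
\[
\Efin(\eps)\ge\sqrt{\frac de}\,\Big(\frac\eps6\Big)^{4/d}\bigg(\frac1{\ell\sqrt{\tau_\eps+1/4}}+\frac{\sqrt{\pi/2}}R\bigg)^{-1}.
\]
\item[ii)] If $\log(1/\eps)=o(d)$ and $R/(\ell\sqrt{\tau_\eps})\to\infty$, then $\Efin(\eps)\ge(1-o(1))\,\ell\sqrt{d\,\tau_\eps}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $q$ and $n$ satisfy
\begin{equation}\label{eq:ncond}
n^{-1/q'}\Big(\int G_q\Big)^d\le\frac{\eps^2}{16}\qquad\text{for all }t\in(0,1)\text{ with }\tau(t)>\tau_\eps .
\end{equation}
We first show that this implies
\begin{equation}\label{eq:rn}
\Efin(\eps)\ge r_n:=2R\sqrt{\frac d{2\pi e}}\,(4n)^{-1/d}.
\end{equation}

\emph{Step 1: The interior.} Let $w_t=j_t^\nu/\lambda_t^\nu$, with $w_t=0$ where $\lambda_t^\nu=0$. For finitely supported $P$, define
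\[
L(P):=\frac1{V^2}\int_0^1\!\!\int\lambda_t^P\,|v_t^P-w_t|^2\d x\d t\le\frac2V\int_0^1\!\!\int|j_t^P-\lambda_t^Pw_t|\d x\d t .
\]
With $\psi(y)=(b_t(x|y)-w_t(x))/(2V)$, we have
\[
(j_t^{\nu_n}-\lambda_t^{\nu_n}w_t)(x)=2V\int\psi(y)\,p_t(x|y)\d(\nu_n-\nu)(y).
\]
We integrate \eqref{eq:cover} over $x$, using \eqref{eq:taueps} for $\tau\le\tau_\eps$ and \eqref{eq:ncond} for $\tau>\tau_\eps$. This gives $\E L(\nu_n)\le\eps^2/2$. Hence $L(\nu_n)\le\eps^2$ with probability at least $\frac12$.

\emph{Step 2: The fronts.} Let $P_1,P_2,\dots$ be independent copies of $\nu_n$, each conditioned on this event. For fixed $t\in(0,1)$ and $x$, the event $x\in\Sigma_t(P_l)$ has probability zero. By independence and Fubini's theorem, almost surely
\[
\int_0^1\mu_t^{P_k}\big(\Sigma_t(P_l)\big)\d t=0\qquad\text{for all }k\ne l .
\]
Set $\hat v_t(x)=v_t^{P_l}(x)$ if $l$ is the smallest index with $x\in\Sigma_t(P_l)$, and $\hat v_t(x)=w_t(x)$ if there is none. For the target $P_k$, the left side of \eqref{eq:accurate} then equals $V^2L(P_k)$. So $\hat v$ is $\eps$-accurate for \emph{every} $P_k$.

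\emph{Step 3: No measure is close to all targets.} Let $D_k(x)=\operatorname{dist}(x,\operatorname{supp}P_k)$. The conditioning at most doubles the probability in \eqref{eq:ball}, so
\[
\PP(D_k(x)<r)\le(r/r_0)^d,\qquad r_0:=2R\sqrt{\frac d{2\pi e}}\Big(\frac{\sqrt{\pi d}}{2n}\Big)^{1/d}.
\]
Therefore $\E D_k(x)\ge\frac d{d+1}r_0\ge e^{-1/d}r_0\ge r_n$. Apply the strong law of large numbers at all rational points. Since the $D_k$ are $1$-Lipschitz, almost surely
\[
\liminf_{m\to\infty}\frac1m\sum_{k=1}^mD_k(x)\ge r_n\qquad\text{for all }x\in\R^d .
\]
Fix a realization with this property and that of Step 2. For every probability measure $Q$, Fatou's lemma gives
\[
\sup_kW_2(Q,P_k)\ge\liminf_{m\to\infty}\frac1m\sum_{k=1}^m\int D_k\d Q\ge r_n .
\]
Taking $Q=\mathcal S(\hat v)$ proves \eqref{eq:rn}.

\emph{Step 4: Choice of $n$.} For i), let $q=2$, $m_\eps=(2\pi(\tau_\eps+\frac14))^{-1/2}$ and $n=\lceil256\,\eps^{-4}(1+2Rm_\eps)^d\rceil$. Then \eqref{eq:ncond} holds by \eqref{eq:G} and Lemma \ref{lem:kernel} i). As $4n\le(6/\eps)^4(1+2Rm_\eps)^d$, the claim follows from \eqref{eq:rn}.

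For ii), note that $\tau_\eps\to\infty$. Fix $q\in(1,2]$, let $\omega=\inf_{\tau\ge\tau_\eps}\omega_q(\tau)$, and take
\[
n=\Big\lceil(16/\eps^2)^{q'}\big(1+(2R/\omega)^{1/q'}\big)^{dq'}\Big\rceil .
\]
Again \eqref{eq:ncond} holds by \eqref{eq:G}. By Lemma \ref{lem:kernel} iii) and the assumptions, $R/\omega\to\infty$ and $n^{1/d}=(1+o(1))\,2R/\omega$. Hence $r_n=(1+o(1))\,q^{1/(2q-2)}\sqrt{d\tau_\eps/e}$. Finally, let $q\downarrow1$.
\end{proof}

\begin{remark}
The best CIFAR-10 score in \cite{DCFS} uses $(a,c)=(25,2)$ in dimension $d=3072$. Take $R=1$ and $\eps=10^{-10}$. Then $\tau_\eps>4.14$, and i) gives $\Efin(\eps)>0.08\sqrt d$. For pixel values scaled to $[-1,1]$, this is a root mean square error of more than ten out of $255$ intensity levels. It is a worst-case statement about targets with exponentially many atoms, not a statement about CIFAR-10 itself. \hfill$\diamond$
\end{remark}

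\subsection{Smooth Targets and Uniformly Accurate Fields}
The previous proof uses singular targets, and a field that is wrong where the flow has little mass. We now remove both features, at the price of bounding the number of evaluations.

We need a pointwise version of the velocity. If a measure has a bounded density $\pi$ and $f=f(t)>0$, then its flow has the density and flux
\[
u_t^\pi(x)=f^{-d}\,\E\,\pi(\mathbf Y),\qquad J_t^\pi(x)=f^{-d}\,\E\big[b_t(x|\mathbf Y)\pi(\mathbf Y)\big],\qquad\mathbf Y:=\big(x-\mathbf K(g(t))\big)/f .
\]
For smooth $P$ we take $v_t^P=J_t^P/u_t^P$, with the convention $0/0=0$. If $f(1)=0$, we take $v_1^P=\int b_1(\cdot|y)\d P(y)$, which depends only on the mean of $P$.

\begin{theorem}\label{thm:sup}
Let the schedules be admissible, and let $\eps\to0$, $\log(1/\eps)=o(d)$ and $R/(\ell\tau_\eps)\to\infty$. Consider any randomized algorithm that evaluates a field at no more than $1/\eps$ adaptively chosen points of $(0,1]\times\R^d$ and returns a point. Then there are a target $P$ with a $C^\infty$ density supported in $[-R,R]^d$ and a field $\hat v$ with
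\[
|\hat v_t(x)-v_t^P(x)|\le\eps V\qquad\text{for all }(t,x)\in(0,1]\times\R^d,
\]
such that the law $Q$ of the output on $\hat v$ satisfies $W_2(Q,P)\ge(1-o(1))\,\ell\sqrt{d\,\tau_\eps}$. The term $o(1)$ does not depend on the algorithm.
\end{theorem}

For example, with uniform accuracy $\eps=e^{-\sqrt d}$ and $e^{\sqrt d}$ evaluations, the error is still at least $(2^{-1/2}-o(1))\,\ell\sqrt{d\log d}$.

\begin{proof}
We add to the point cloud a background of small mass, whose own fronts mask the interior at early times. Fix $q\in(1,2]$ and $\theta\in(0,1)$. Let $R_0=R/(1+2\theta)$ and $R_1=(1+\theta)R_0$. In this proof, $\nu$, $\nu_n$ and $G_q$ refer to the cube $[-R_0,R_0]^d$, and $\nu'$ is uniform on $[-R_1,R_1]^d$. Put
\[
\tau_0=\log\frac d{8\log(1/\eps)},\qquad\omega=\inf_{\tau\ge\tau_0}\omega_q(\tau),\qquad
B=(1+\theta)\Big(\frac{2R_0}\omega\Big)^{1/q'},\qquad n=\big\lceil(\eps^{-4}B^d)^{q'}\big\rceil .
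\]
Note that $\tau_0=\tau_\eps+O(1)\to\infty$. By Lemma \ref{lem:kernel} iii), $R_0/\omega^2\to\infty$. We assume throughout that $d$ is large.

\emph{Step 1: A bound at every point.} We claim that whenever $f,\tau>0$,
\begin{equation}\label{eq:mask}
\min\Big\{\lambda_t^\nu(x),\ n^{-1/q'}\prod_iG_q(x^i)\Big\}\le\eps^4\,u_t^{\nu+\nu'}(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Let $\lambda$, $U$ and $U_1$ be the one-dimensional factors of the product functions $\lambda_t^\nu$, $u_t^\nu$ and $u_t^{\nu'}$. With $r=f\theta R_0$, there are three cases.

(a) Let $2\tau\le r$ and $\tau\le\tau_0$. We have $\lambda\le(1-e^{-\tau})/(2fR_0)$. If $\lambda(\xi)>0$, one of the points $\xi\pm\tau$ lies in $[-fR_0,fR_0]$, so the atoms in \eqref{eq:law} give $U(\xi)-\lambda(\xi)\ge e^{-\tau}/(4fR_0)$. Hence
\[
\lambda\le\frac{1-e^{-\tau}}{1-e^{-\tau}/2}\,U\le(1-e^{-\tau}/2)\,U .
\]
It follows that $\lambda_t^\nu\le\exp(-de^{-\tau_0}/2)\,u_t^\nu=\eps^4u_t^\nu$.

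(b) Let $2\tau\le r$ and $\tau>\tau_0$. If $G_q(\xi)>0$, then $|\xi|<fR_0+\tau$, so $|\xi-K_\tau|<fR_1$ surely and $U_1(\xi)=1/(2fR_1)$. The first bound in \eqref{eq:G} and $f\le1$ give $G_q\le BU_1$.

(c) Let $2\tau>r$. For $|y|\le R_0$ we have $2fR_1U_1(\xi)\ge\PP(|K_\tau-(\xi-fy)|\le r)$. By Lemma \ref{lem:kernel} iv),
\[
\tilde u_\tau(\xi-fy)\le CfR_0\big(r^{-1}+r^{-1/2}\big)U_1(\xi)\le C\Big(\frac1\theta+\sqrt{\frac{R_0}\theta}\Big)U_1(\xi)\le\frac{2R_0}\omega\,U_1(\xi).
\]
Since $\lambda\le(1+\theta)U_1$, we get $G_q^q\le(2R_0U_1/\omega)^{q-1}\lambda\le(BU_1)^q$.

In cases (b) and (c), the choice of $n$ gives \eqref{eq:mask}. This proves the claim.

\emph{Step 2: The target and a reference field.} Let $\eta=\min\{\eps,\ \theta R_0,\ \eps^2R_0/(2nd)\}$, and let $\phi$ be an even, smooth probability density supported in $[-\eta,\eta]^d$. Define the background $\pi=\phi*(\nu+\nu')$ and the random target
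\[
P=(1-2\eps)\,\phi*\nu_n+\eps\pi .
\]
Its density is smooth and supported in $[-R,R]^d$. Define also the deterministic quantities
\[
\bar u_t=(1-2\eps)\lambda_t^{\phi*\nu}+\eps u_t^\pi,\qquad
\bar J_t=(1-2\eps)j_t^{\phi*\nu}+\eps J_t^\pi,\qquad w_t=\bar J_t/\bar u_t .
\]
If $f(1)=0$, let $w_1=b_1(\cdot|0)$. We claim that
\begin{equation}\label{eq:point}
\PP\big(|v_t^P(x)-w_t(x)|>\eps V\big)\le5\eps^2\qquad\text{for each fixed }(t,x)\in(0,1]\times\R^d .
\end{equation}
If $f(t)=0$, this is Chebyshev's inequality for the mean of $\nu_n$, since $n\ge\eps^{-4}$.

Let $f(t)>0$, and write $\Delta\lambda=(\lambda_t^{\phi*\nu_n}-\lambda_t^{\phi*\nu})(x)$ and $\Delta j=(j_t^{\phi*\nu_n}-j_t^{\phi*\nu})(x)$. Note that $p_t(x|y+\zeta)=p_t(x-f\zeta|y)$. We apply \eqref{eq:cover} and \eqref{eq:mask} at the point $x-f\zeta$, with $\psi=1$ and with $\psi(y)=b_t(x|y+\zeta)/V$. Averaging over $\zeta\sim\phi$ gives
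\begin{equation}\label{eq:delta}
\E\big(|\Delta j|+V|\Delta\lambda|\big)\le4\eps^4V\,u_t^\pi(x)\le4\eps^3V\,\bar u_t(x).
\end{equation}
The fronts of $\phi*\nu_n$ contribute at $x$ only if $|(x^i\pm\tau)/f-Y_k^i|\le\eta$ for some $i$, $k$ and sign. This has probability at most $2nd\eta/R_0\le\eps^2$. Outside this event, at the point $x$,
\[
u_t^P-\bar u_t=(1-2\eps)\Delta\lambda,\qquad J_t^P-\bar J_t=(1-2\eps)\Delta j,
\]
and consequently
\[
\bar u_t\,|v_t^P-w_t|=\big|(\bar u_t-u_t^P)v_t^P+J_t^P-\bar J_t\big|\le|\Delta j|+V|\Delta\lambda| .
\]
If $\bar u_t(x)>0$, then \eqref{eq:delta} and Markov's inequality prove \eqref{eq:point}. If $\bar u_t(x)=0$, then $\Delta\lambda=0$ almost surely, so both fields vanish at $x$ outside the above event, and \eqref{eq:point} holds as well.

\emph{Step 3: The algorithm.} Let $\hat v=w$ where $|v^P-w|\le\eps V$, and $\hat v=v^P$ elsewhere. This field has the required accuracy. Run the algorithm on $w$ and on $\hat v$ with the same internal randomness. The run on $w$ is independent of $\nu_n$. By \eqref{eq:point} and a union bound over its evaluation points, the two runs coincide with probability at least $1-5\eps$.

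Let $r_*=2R_0\sqrt{d/(2\pi e)}\,(\eps/n)^{1/d}$. By \eqref{eq:ball}, the output on $w$ has distance less than $r_*$ from $\operatorname{supp}\nu_n$ with probability at most $\eps$. So there is a realization of $\nu_n$ for which $Q$ gives mass at most $6\eps$ to this neighborhood. On the other hand, $P$ has mass at least $1-2\eps$ within distance $\eta\sqrt d$ of $\operatorname{supp}\nu_n$. Since $n^{1/d}=(1+o(1))B^{q'}$, we obtain
\[
W_2(Q,P)\ge\sqrt{1-8\eps}\,\big(r_*-\eta\sqrt d\big)=(1-o(1))\,(1+\theta)^{-q'}q^{1/(2q-2)}\sqrt{d\tau_\eps/e}.
\]
Let first $\theta\downarrow0$ and then $q\downarrow1$.
\end{proof}

\begin{remark}
The obstruction does not come from an ill-posed flow ODE. For the variance-exploding process, $V$ does not depend on $R$. We may then add a standard Gaussian to $\pi$ and replace $1-2\eps$ by $1-3\eps$, and the proof goes through. The target is no longer compactly supported, but its density is smooth and positive. Its velocity is bounded and locally Lipschitz in $x$, uniformly in $t$, so the exact backward flow transports $\mu_1^P$ to $P$. \hfill$\diamond$
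\end{remark}

\section{A Sampler that Reaches the Limit}\label{sec:upper}
In this section the schedules are \eqref{eq:schedules} and $a\ge4$. We write $\Gamma$ for any quantity bounded by $(d+a+R)^C$. In particular, $V\le\Gamma$. Projecting $\hat v$ onto the ball of radius $V$ does not increase its error, so we assume $|\hat v|\le V$.

The sampler is an Euler scheme that evaluates the field at randomly perturbed points and stops early. Choose $\tau_*\in[1,a/4]$, $0<s\le1/(ad)$ and $N\in\mathbb N$. Define $t_*\le\frac12$ by $\tau(t_*)=\tau_*$, and put $h=(1-t_*)/N$ and $t_k=1-kh$. Let $\varphi$ be the $d$-fold product of a fixed smooth density supported in $[-1,1]$, and $\varphi_s=s^{-d}\varphi(\cdot/s)$. With independent $\hat X_0\sim\mathbf K(1)$, $Z_k\sim\varphi$ and $T_k$ uniform on $[t_{k+1},t_k]$, set
\begin{equation}\label{eq:euler}
\hat X_{k+1}=\hat X_k-h\,\hat v_{T_k}(\hat X_k+sZ_k),\qquad k=0,\dots,N-1 .
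\end{equation}
The output is the projection of $\hat X_N/(1-t_*)$ onto $[-R,R]^d$.

Total variation bounds for Euler schemes are known for linear interpolation from non-Gaussian sources with the exact velocity \cite{ZZCL}, and for noisy Euler steps with a Gaussian source \cite[Appendix C.6]{Noisy}. The difficulty here is that the Kac kernel has atoms and jumps. We treat the jumps by a commutator estimate in the spirit of \cite{DL,Ambrosio}. To get the sharp constant, we must charge each jump to one coordinate only.

\begin{proposition}\label{prop:upper}
Let $\hat v$ be $\eps$-accurate for $P$. Put $\bar\eps=\eps$ if $P$ is finitely supported, and $\bar\eps=\eps+de^{-\tau_*}$ otherwise. Then
\begin{equation}\label{eq:TV}
\big\|\operatorname{law}(\hat X_N)-\mu_{t_*}^P\big\|_1\le Cd\,\tau_*e^{-\tau_*}+\Gamma\Big(s+\frac{\bar\eps}s+\frac1{Ns^2}+e^{-a/4}\Big).
\end{equation}
\end{proposition}

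\begin{proof}
\emph{Step 1: Two cutoffs.} Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. For $0<\sigma\le s$ and $t\in[t_*,1]$, suppressing $t$, let
\[
p^\sigma(x|y)=p(x|y)\prod_{i=1}^d\chi\Big(\frac{\tau-|x^i-fy^i|}\sigma\Big),\qquad
\lambda^\sigma=\int p^\sigma\d P,\qquad j^\sigma=\int b\,p^\sigma\d P .
\]
These functions are smooth, because $\tau\ge1>3s$. For a function $\psi(x,y)$, write
\[
\langle\psi\rangle_\sigma(x)=\frac1{\lambda^\sigma(x)}\int\psi(x,y)\,p^\sigma(x|y)\d P(y),\qquad v^\sigma=\langle b\rangle_\sigma,
\]
with the value zero where $\lambda^\sigma=0$. We compare the sampler with $\rho:=\lambda^s$. Since $\rho_t\le\mu_t^P$ and $\tilde u\le1$,
\begin{equation}\label{eq:ends}
\|\mu_t^P-\rho_t\|_1\le d(e^{-\tau}+6s).
\end{equation}
By Lemma \ref{lem:kernel} ii), the derivatives of $p^s$ in $(t,x)$ of order $m\le2$ are bounded by $\Gamma s^{-m}p$. Let $\bar v_t(x)=\E\,\hat v_t(x+sZ)$ with $Z\sim\varphi$. Lemma \ref{lem:euler} in the appendix gives
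\begin{equation}\label{eq:reduce}
\|\operatorname{law}(\hat X_N)-\rho_{t_*}\|_1\le\|\mu_1^P-\rho_1\|_1+\int_{t_*}^1\|\partial_t\rho+\nabla\cdot(\rho\bar v)\|_1\d t+\frac\Gamma{Ns^2}.
\end{equation}

From now on $\sigma\le s/3$, and $x'=x+sz$ with $z\in[-1,1]^d$. On the support of $p^s(\cdot|y)$ we have $\tau-|x^i-fy^i|\ge2s$ for all $i$. There $p^\sigma(x'|y)=p(x'|y)\ge p(x|y)/2$, by Lemma \ref{lem:kernel} ii) and $ds\tau\le1$. Hence
\begin{equation}\label{eq:dom}
\rho(x)\le2\lambda^\sigma(x'),\qquad|\nabla\rho(x)|\le\frac\Gamma s\,\lambda^\sigma(x').
\end{equation}
For the same reason $\lambda^\sigma(x')>0$ for $x\in\operatorname{supp}\rho$, so $x\mapsto v^\sigma(x')$ is smooth near this support. We split the residual in \eqref{eq:reduce} as $\mathrm I+\E\,\mathrm{II}(Z)+\mathrm{III}$, where
\begin{gather*}
\mathrm I=\partial_t\rho+\nabla\cdot j^s,\qquad
\mathrm{II}(z)=\nabla\cdot\big(\rho\,v^\sigma(\cdot+sz)-j^s\big),\\
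\mathrm{III}=\nabla\cdot\big(\rho\,\E(\hat v-v^\sigma)(\cdot+sZ)\big).
\end{gather*}

\emph{Step 2: Mass entering from the fronts.} In the open set $\|x-fy\|_\infty<\tau$, Lemma \ref{lem:kernel} ii) gives $\partial_tp+\nabla\cdot(pb)=0$. So only derivatives of the cutoff contribute to $\mathrm I$. With $\xi=x^i-fy^i$,
\[
(\partial_t+b^i\partial_{x^i})\,\chi\Big(\frac{\tau-|\xi|}s\Big)=\frac{\tau'}s\,\chi'\Big(\frac{\tau-|\xi|}s\Big)\big(1-\operatorname{sgn}(\xi)\beta_\tau(\xi)\big).
\]
By the same lemma,
\begin{equation}\label{eq:layer}
\tilde u_\tau(\xi)\le C\tau e^{-\tau}\qquad\text{if }\tau-|\xi|\le3s .
\end{equation}
Summing over $i$ yields $\|\mathrm I\|_1\le Cd\,\tau'\,\tau e^{-\tau}$.

\emph{Step 3: The commutator.} In the same open set, let $S=\nabla_x\log p$ and $A=\nabla\cdot b+S\cdot b=-\partial_t\log p$. These functions and their $x$-gradients are bounded by $\Gamma$. For either cutoff width, write $\nabla_xp^\sigma=p^\sigma S+E^\sigma$, where $E^\sigma$ contains the derivatives of the cutoff. By \eqref{eq:layer}, each component satisfies
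\begin{equation}\label{eq:E}
\int|E_i^\sigma(x,y)|\d x\le C\tau e^{-\tau},\qquad\int|E_i^s(x,y)|\d x\le C\tau e^{-\tau}.
\end{equation}
The quotient rule gives
\[
\nabla\cdot v^\sigma=\langle A\rangle_\sigma-\langle S\rangle_\sigma\cdot v^\sigma+\frac1{\lambda^\sigma}\int E^\sigma\cdot(b-v^\sigma)\d P .
\]
Also $\nabla\rho=\rho\langle S\rangle_s+\int E^s\d P$ and $\nabla\cdot j^s=\rho\langle A\rangle_s+\int E^s\cdot b\d P$. Thus $\mathrm{II}(z)$ vanishes off $\operatorname{supp}\rho$, and on this support it equals
\begin{align}
&\rho(x)\big(\langle A\rangle_\sigma(x')-\langle A\rangle_s(x)\big)-\rho(x)\big(\langle S\rangle_\sigma(x')-\langle S\rangle_s(x)\big)\cdot v^\sigma(x')\label{eq:smoothpart}\\
&+\frac{\rho(x)}{\lambda^\sigma(x')}\int E^\sigma(x',y)\cdot\big(b(x'|y)-v^\sigma(x')\big)\d P(y)\nonumber\\
&+\int E^s(x,y)\cdot\big(v^\sigma(x')-b(x|y)\big)\d P(y).\nonumber
\end{align}

For $\psi\in\{A,S\}$, we have the identity
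\begin{align*}
\rho(x)\big(\langle\psi\rangle_s(x)-\langle\psi\rangle_\sigma(x')\big)
&=\int p^s(x|y)\big(\psi(x,y)-\psi(x',y)\big)\d P(y)\\
&\quad+\int\big(p^s(x|y)-p^\sigma(x'|y)\big)\big(\psi(x',y)-\langle\psi\rangle_\sigma(x')\big)\d P(y).
\end{align*}
By Lemma \ref{lem:kernel} i), $\tilde u_\tau$ is bounded by $1$ and has variation at most $2$. So the one-dimensional factors of $p^s(\cdot|y)$ and $p^\sigma(\cdot+sz|y)$ differ by at most $Cs$ in $L_1$, and the products by at most $Cds$. It follows that the line \eqref{eq:smoothpart} has $L_1$ norm at most $\Gamma s$.

In the two remaining integrals, and in the average defining $v^\sigma(x')$, only points $y$ with $\|x'-fy\|_\infty<\tau$ occur. For $t\le\frac12$, two such points differ by at most $2\tau/f\le2\tau'$ in each coordinate. So each \emph{component} of the velocity differences in these integrals is bounded by $4\tau'$. For $t>\frac12$ it is bounded by $\Gamma$. With \eqref{eq:dom} and \eqref{eq:E}, we arrive at
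\[
\|\mathrm{II}(z)\|_1\le\Gamma s+Cd\,\tau e^{-\tau}\big(\tau'+\Gamma\,1_{\{t>1/2\}}\big).
\]
Since $\tau\ge a/4$ for $t>\frac12$, we obtain, uniformly in $\sigma$,
\begin{equation}\label{eq:I-II}
\int_{t_*}^1\big(\|\mathrm I\|_1+\E\|\mathrm{II}(Z)\|_1\big)\d t\le Cd\,\tau_*e^{-\tau_*}+\Gamma(s+e^{-a/4}).
\end{equation}

\emph{Step 4: The training error.} In $\mathrm{III}$, the derivative falls on $\rho$ or on $\varphi_s$. By \eqref{eq:dom} and dominated convergence,
\[
\|\mathrm{III}\|_1\le\frac\Gamma s\,\|\lambda^\sigma\hat v-j^\sigma\|_1\longrightarrow\frac\Gamma s\,\|\lambda^P\hat v-j^P\|_1\qquad\text{as }\sigma\to0 .
\]
If $P$ is finitely supported, then $j^P=\lambda^Pv^P$ almost everywhere, and the last norm is at most $\|\hat v-v^P\|_{L_1(\mu^P)}$. In general, $\mu^P-\lambda^P$ is a positive measure of mass at most $de^{-\tau}$, and $|v^P\mu^P-j^P|\le V(\mu^P-\lambda^P)$. The same bound then holds with the additional term $2Vde^{-\tau}$. By \eqref{eq:accurate}, the time integral of the limit is at most $\Gamma\bar\eps/s$ in both cases. Together with \eqref{eq:ends}, \eqref{eq:reduce} and \eqref{eq:I-II}, this proves \eqref{eq:TV}.
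\end{proof}

We can now prove the main theorem. Its assumptions on $a,c,R$ hold, for example, for $R=1$ and $a=c^2=(\log d)^3$, which follows the diffusion scaling $c^2/a=1$ of \cite{DCFS}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider the schedules \eqref{eq:schedules}, and let $d\to\infty$ with
\[
\frac a{\log d}\to\infty,\qquad\frac R{\ell\log d}\to\infty,\qquad\max\{a,R/\ell\}=d^{o(1)}.
\]
\begin{itemize}
\item[i)] If $\exp(-d^{o(1)})\le\eps\le d^{-C}$, then
\[
\Efin(\eps)=(1+o(1))\,\frac ca\sqrt{d\log d}.
\]
\item[ii)] If $\gamma\in(0,1)$ is fixed and $\exp(-d^\gamma)\le\eps\le d^{-C}$, then for large $d$,
\[
\big(\sqrt{1-\gamma}-o(1)\big)\frac ca\sqrt{d\log d}\le\Efin(\eps)\le\Err(\eps)\le C\,\frac ca\sqrt{d\log d}.
\]
\end{itemize}
Both upper bounds are attained by the scheme \eqref{eq:euler} with at most $d^C$ steps.
\end{theorem}

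\begin{proof}
We always have $\tau_\eps\le\log d$. Moreover, $\tau_\eps=(1-o(1))\log d$ in i), and $\tau_\eps\ge(1-\gamma-o(1))\log d$ in ii). So the lower bounds follow from Theorem \ref{thm:L2} ii).

For the upper bounds, let $\delta$ be the left side of \eqref{eq:TV}. Couple $\hat X_N$ and $\mathbf M_{t_*}$ so that they differ with probability at most $\delta$. When they agree, the output is within $|\mathbf K(g(t_*))|/(1-t_*)$ of $\mathbf X_0$. Otherwise it is within $2R\sqrt d$. By Lemma \ref{lem:kernel} i), its law $Q$ satisfies
\[
W_2(Q,P)\le\frac{\sqrt{d\tau_*}}{1-t_*}+2R\sqrt{d\delta}.
\]
For large $d$, the factor $\Gamma$ in \eqref{eq:TV} is at most $d^{C_0}$ with an absolute integer $C_0\ge2$. Let $\eps\le d^{-2C_0-2}$, and take $s=d^{-C_0-1}$ and $N=d^{3C_0+3}$. For finitely supported targets, choose
\[
\tau_*=\log(dR^2\log d)=(1+o(1))\log d .
\]
For general targets, choose $\tau_*=(2C_0+3)\log d$. In both cases $\tau_*/a\to0$, so $t_*\to0$, and \eqref{eq:TV} gives $\delta=O(R^{-2}+d^{-1})=O(R^{-2})$. Hence $W_2(Q,P)\le(1+o(1))\sqrt{d\tau_*}$.
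\end{proof}

\section{Conclusions}
A bounded velocity field does not make the Kac model stable under training errors. In the regime of Theorem \ref{thm:main}, the worst-case error per coordinate is of order $(c/a)\sqrt{\log d}$, and improving the accuracy from $d^{-C}$ to $\exp(-d^\gamma)$ changes it at most by a constant factor. To guarantee finer resolution at such accuracies, one has to shorten the mean free path. At fixed diffusivity $c^2/a$, this means raising the speed $c$, and with it the velocity bound that motivates the model.

Some questions remain open. We have determined the leading constant only for finitely supported targets and $\log(1/\eps)=d^{o(1)}$. The upper bound is proved only for the schedules \eqref{eq:schedules}, and its polynomial exponents are not optimized. Our lower bounds need $\eps>0$, so they do not cover algorithms that evaluate the exact field with infinite precision.

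\appendix
\section{Appendix: Discretization Error}
We use the notation of Section \ref{sec:upper}. The following lemma needs no regularity of $\hat v$, because a step of \eqref{eq:euler} is a translation once the evaluation point is fixed.

\begin{lemma}\label{lem:euler}
Let $\hat v$ be Borel with $|\hat v|\le V$, and let $\bar v_t(x)=\E\,\hat v_t(x+sZ)$ with $Z\sim\varphi$. Let $\rho\in C^2([t_*,1]\times\R^d)$ be compactly supported. Suppose that at every time, its derivatives in $(t,x)$ of order $m\le2$ have $L_1$ norm at most $\Gamma s^{-m}$. Then
\[
\|\operatorname{law}(\hat X_N)-\rho_{t_*}\|_1\le\|\operatorname{law}(\hat X_0)-\rho_1\|_1+\int_{t_*}^1\|\partial_t\rho_t+\nabla\cdot(\rho_t\bar v_t)\|_1\d t+\frac\Gamma{Ns^2}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and $t\in[t_{k+1},t_k]$. Let $\mathcal T_t$ be the Markov kernel of a step with $T_k=t$. If the position has density $\rho_{t_k}$, then the position and the evaluation point have joint density $\Psi(x,x')=\rho_{t_k}(x)\varphi_s(x'-x)$. Taylor's formula in the first argument gives
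\[
(\mathcal T_t\rho_{t_k})(x)=\int\Psi\big(x+h\hat v_t(x'),x'\big)\d x'=\rho_{t_k}(x)+h\,\nabla\cdot(\rho_{t_k}\bar v_t)(x)+r(x),
\]
where $\|r\|_1\le h^2V^2\|\nabla_x^2\Psi\|_1\le\Gamma h^2/s^2$. Since $|\bar v_t|\le V$ and $|\nabla\cdot\bar v_t|\le\Gamma/s$, replacing $\rho_{t_k}$ by $\rho_t$ in the divergence term costs at most another $\Gamma h^2/s^2$. Let $\mathcal T^{(k)}$ be the average of $\mathcal T_t$ over $t\in[t_{k+1},t_k]$, which is the kernel of step $k$. Using $\rho_{t_k}-\rho_{t_{k+1}}=\int_{t_{k+1}}^{t_k}\partial_t\rho_t\d t$, we get
\[
\|\mathcal T^{(k)}\rho_{t_k}-\rho_{t_{k+1}}\|_1\le\int_{t_{k+1}}^{t_k}\|\partial_t\rho_t+\nabla\cdot(\rho_t\bar v_t)\|_1\d t+\frac{\Gamma h^2}{s^2}.
\]
Markov kernels do not increase the total variation norm, so summing over $k$ and using $h\le1/N$ proves the claim.
\end{proof}

\end{document}
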